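# Edge descent with random basis exchange: a nearly linear pivot bound for least squares, with applications to linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The guaranteed speed of descent along the edges of a fixed basis depends on a stability modulus, the norm of the inverse basis matrix. We show that this dependence disappears under a simple random exchange rule: the leaving row is uniform, and the entering row is drawn in proportion to the squared pivot element. For every $m\times n$ matrix of rank $n$ and every initial basis, exact line search reduces the expected error of a least-squares problem by a factor $\varepsilon$ in $O(n\log^2 n\,\log(n/\varepsilon))$ pivots. For some matrices, sampling edges independently from any fixed basis needs order $n^{3/2}$ steps. For linear programs with a bounded feasible set, a Slater point and a centered starting point, we bound the number of pivots in terms of a calmness modulus of the central path; intermediate iterates may be infeasible. For full-row-rank systems with at most two nonzeros per column, the method approximates the minimum-norm solution in a nearly linear number of arithmetic operations, whatever the coefficients.

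**Keywords** Calmness modulus · Descent methods · Linear programming · Least squares · Basis exchange · Volume sampling

**Mathematics Subject Classification** 90C05 · 90C31 · 90C20 · 49J53 · 65F10 · 60J10

## 1 Introduction

This paper studies how the stability moduli of a linear system affect the number of pivots made by a descent method. The underlying problem is

$$\text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\}.\tag{1}$$

Throughout, the matrix $A\in\mathbb R^{m\times n}$ with rows $a_t'$ has rank $n\ge2$. A *basis* is a set $D$ of $n$ indices whose submatrix $A_D$ is nonsingular, and its *edges* are the columns of $A_D^{-1}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. We also use the norm $\|x\|_A:=\|Ax\|$ and its dual norm $\|\cdot\|_*$.

A mapping $\mathcal M:Y\rightrightarrows X$ between metric spaces is *calm* at a point $(\bar y,\bar x)$ of its graph if there is $\kappa\ge 0$ with $d(x,\mathcal M(\bar y))\le\kappa\,d(y,\bar y)$ at all nearby points $(y,x)$ of the graph. The infimum of these constants is the *calmness modulus* $\operatorname{clm}\mathcal M(\bar y,\bar x)$.

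For a uniquely solvable problem (1), Cánovas, Hantoute, Parra and Toledo [8] computed the calmness modulus of the optimal set under perturbations of $(c,b)$ and estimated it under perturbations of all data. They also compared it with the largest norm of $A_D^{-1}$ over the optimal bases. In [8, Sect. 5.1] the calmness moduli determine the guaranteed speed of a descent scheme of Klatte and Kummer [16]. That scheme does not specify how a step is computed.

When the steps are taken along edges, a modulus of the same kind appears. Consider the least-squares function

$$f(x)=c'x+\tfrac12\|Ax-b\|^2.\tag{2}$$

Up to row scaling, every Newton step of a barrier method for (1) minimizes a function of this form. Fix a basis $D$, draw its edges $d$ with probability proportional to $\|d\|_A^2$, and minimize $f$ along them. By the argument of Kelner, Orecchia, Sidford and Zhu [14], the expected error is halved in $O(\|AA_D^{-1}\|^2)$ steps. For networks, low-stretch spanning trees make this bound nearly linear. For general matrices, a basis of maximal volume gives $O(n(m-n+1))$ [17], and adding momentum gives $O(n\sqrt{m-n+1})$ [20].

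We prove a nearly linear bound for every matrix by letting the basis change.

**Algorithm EX.** Start from any point $x^0$ and any basis $D_0$. For $k=1,2,\dots$:

1. Choose $\ell\in D_{k-1}$ uniformly and put $J_k=D_{k-1}\setminus\{\ell\}$. Let $d^k$ solve $a_\ell'd=1$ and $a_t'd=0$ for $t\in J_k$.
2. Move to a point $x^k$ on the line $x^{k-1}+\mathbb Rd^k$.
3. Choose $j\in T$ with probability $(a_j'd^k)^2/\|d^k\|_A^2$ and put $D_k=J_k\cup\{j\}$.

We call one iteration a *pivot*, including when $j=\ell$. It uses one column of the simplex tableau, and its pivot element is $a_j'd^k$. It can be viewed as a simplex pivot in which the right-hand side of the entering constraint is shifted to make that constraint active at $x^k$.

The main result, Theorem 4.1, is that with exact line search on (2),

$$O\big(n\log^2n\,\log(n/\varepsilon)\big)$$

pivots reduce the expected error by a factor $\varepsilon$. The constant is absolute, and the bound is optimal for this algorithm up to logarithmic factors in $n$. The exchanges are essential: for some matrices, independent sampling from any fixed basis needs order $n^{3/2}$ steps (Proposition 4.1). Theorem 4.2 shows that $O(n\log^3n)$ consecutive edges are likely to form a linear system with nearly the least possible calmness modulus. This extends the method to smooth functions that satisfy an error bound (Theorem 4.3).

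Descent along edges goes back to Zangwill [26]. Steps 1 and 3 form the basis-exchange walk for volume sampling, whose mixing time is known [3, 4]. Mixing alone supplies one fresh direction per $O(n\log n)$ pivots, which leads to a quadratic bound. General concentration results for Markov chains [12] likewise lose a factor of the relaxation time. The new ingredient is Theorem 3.1, which replaces this factor by $O(\log^2n)$ for the edge directions.

The results have three limitations. First, EX is not a pivot rule on the nominal polyhedron, where the random-edge rule can take superpolynomial time [11]; other randomized or perturbed simplex methods are analyzed in [5, 6, 15]. Second, for linear programs our bound per halving of the gap is nearly linear only when a calmness modulus is small on average. In the worst case it has order $n\sqrt m$, up to logarithms. Third, for dense matrices a pivot costs $O(mn)$ operations, so direct factorization is at least as fast. An arithmetic gain occurs for generalized networks, where we remove the dependence on a condition number found in the nearly linear algorithms of [1, 9].

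Section 2 collects the known tools, and Sect. 3 proves the key inequality. Section 4 derives the convergence theorems. Section 5 treats linear programs and generalized networks. The lower bound for fixed bases is proved in an appendix, Sect. 6.

## 2 Preliminaries

The tableau and the norms $\|\cdot\|_A$ and $\|\cdot\|_*$ are invariant under linear changes of variables. In the arguments of Sects. 2–4 we therefore assume

$$\sum_{t\in T}a_ta_t'=I,\tag{3}$$

so that both norms are Euclidean. We put

$$u_k:=d^k/\|d^k\|_A,\qquad \gamma:=4+2\ln n.$$

By the Cauchy–Binet formula, $\pi(D):=(\det A_D)^2$ is a probability distribution on the bases. It can be generated one index at a time [13]. Let $P_0=I$. For $k=1,\dots,n$, choose $t_k=t$ with probability $\|P_{k-1}a_t\|^2/(n-k+1)$, and set

$$v_k=\frac{P_{k-1}a_{t_k}}{\|P_{k-1}a_{t_k}\|},\qquad P_k=P_{k-1}-v_kv_k'.$$

Thus $P_k$ is the orthogonal projector onto $\{a_{t_1},\dots,a_{t_k}\}^\perp$. Write

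$$D=\{t_1,\dots,t_n\},\qquad J=\{t_1,\dots,t_{n-1}\},\qquad u=v_n.$$

The matrix $uu'=P_{n-1}$ depends only on $J$.

**Proposition 2.1** *The following statements hold.*

*(i) Each ordering of a basis $D$ has probability $\pi(D)/n!$.*

*(ii) $\mathbb E[v_kv_k'\mid t_1,\dots,t_{k-1}]=P_{k-1}/(n-k+1)$, and $\mathbb E\,uu'=I/n$.*

*(iii) If $D_0$ has law $\pi$ in Algorithm EX, then all the pairs $(J_k,D_{k-1})$ and $(J_k,D_k)$ have the law of $(J,D)$.*

*Proof* Statement (i) is the Gram–Schmidt formula for a determinant. The first identity in (ii) follows from (3). It gives $\mathbb EP_k=(1-k/n)I$ by induction, and hence the second identity. By (i), $J$ is a uniform $(n-1)$-subset of $D$. Given $J$, the index $t_n$ equals $j$ with probability $(a_j'u)^2$. These are the conditional laws in Steps 1 and 3, which proves (iii). □

The generating polynomial $\det(\sum_t z_ta_ta_t')$ of $\pi$ is log-concave on the positive orthant. The mixing theorem for such distributions gives the following.

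**Proposition 2.2** [4, Theorem 1.1] *There is an absolute constant $C_0$ such that, for every $D_0$ and $\eta\in(0,1)$, the law of $D_k$ is within total variation distance $\eta$ of $\pi$ whenever*
$$k\ge k_0(\eta):=\lceil C_0\,n\ln(n/\eta)\rceil .$$

We also need a multivariate Golden–Thompson inequality. The version below is the Frobenius case of the cited result, followed by Jensen's inequality.

**Proposition 2.3** [24, Corollary 3.3] *There is a probability density $\varrho$ on $\mathbb R$ such that all Hermitian matrices $H_1,\dots,H_N$ of the same size satisfy*
$$\operatorname{tr}\exp\Big(2\sum_kH_k\Big)\le\int_{\mathbb R}\big\|e^{(1+\mathrm is)H_N}\cdots e^{(1+\mathrm is)H_1}\big\|^2\varrho(s)\,ds .$$

## 3 Isotropy of the edges versus dependence on the basis

By Proposition 2.1(ii), the edge $u$ captures on average a fraction $1/n$ of the squared norm of a fixed vector. The error of the algorithm, however, is correlated with the basis, and it could be almost orthogonal to all the current edges. We show that a vector can remain so only by changing substantially when the basis changes.

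For a function $F$ from the bases to $\mathbb R^{n\times q}$, define

$$\|F\|_\pi^2=\mathbb E\|F(D)\|^2,\qquad F_J=\mathbb E[F(D)\mid J],$$

$$\mathcal E(F)=\mathbb E\|F(D)-F_J\|^2,\qquad \alpha(F)=\big(\mathbb E\|u'F_J\|^2\big)^{1/2}.$$

Let $M_k=\mathbb E[F(D)\mid t_1,\dots,t_k]$ and $\Delta_k=M_k-M_{k-1}$. By Proposition 2.1(i), $M_k$ depends only on the set $\{t_1,\dots,t_k\}$. In particular, $M_{n-1}=F_J$.

The next lemma is a form of the local-to-global argument used in [3]. We include its short proof.

**Lemma 3.1** *For $k=1,\dots,n$ we have $\mathbb E\|\Delta_k\|^2\le\mathcal E(F)$. Consequently $\|F-\mathbb EF\|_\pi^2\le n\,\mathcal E(F)$.*

*Proof* Since $\mathbb E\|\Delta_n\|^2=\mathcal E(F)$ and the increments are orthogonal, it suffices to show that $\mathbb E\|\Delta_k\|^2$ is nondecreasing in $k$.

Fix $k<n$ and condition on $t_1,\dots,t_{k-1}$. Put $r=n-k+1$ and $w_t=P_{k-1}a_t$. The pair $(s,t)=(t_k,t_{k+1})$ has the symmetric law

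$$\frac{\|w_s\|^2\|w_t\|^2-(w_s'w_t)^2}{r(r-1)}.$$

The function $G(s,t)=M_{k+1}-M_{k-1}$ is symmetric. Let $g(s)=\mathbb E[G\mid s]=\Delta_k$, with $g(s)=0$ if $w_s=0$. Then $\mathbb E[G\mid t]=g(t)$ and $\sum_s\|w_s\|^2g(s)=0$. Hence

$$\mathbb E\langle g(s),g(t)\rangle=-\frac1{r(r-1)}\Big\|\sum_sg(s)\otimes w_s\otimes w_s\Big\|^2\le0 .$$

It follows that

$$0\le\mathbb E\|G-g(s)-g(t)\|^2\le\mathbb E\|G\|^2-2\,\mathbb E\|g(s)\|^2=\mathbb E\|\Delta_{k+1}\|^2-\mathbb E\|\Delta_k\|^2.\qquad\square$$

**Theorem 3.1** *Assume (3). Every function $F$ from the bases to $\mathbb R^{n\times q}$ satisfies*

$$\Big|\,\alpha(F)-\frac{\|F\|_\pi}{\sqrt n}\,\Big|\le\gamma\sqrt{\mathcal E(F)}.\tag{4}$$

*Proof* Put $\sigma=\sqrt{\mathcal E(F)}$, and suppose first that $\mathbb EF=0$. Define

$$y_k=\frac{\mathbb E\|P_kM_k\|^2}{n-k},\qquad k=0,\dots,n-1.$$

Then $y_0=0$ and $y_{n-1}=\alpha(F)^2$. For $1\le k\le n-1$ we expand the squared norm of $P_kM_k=P_kM_{k-1}+P_k\Delta_k$.

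Proposition 2.1(ii) gives $\mathbb E\|v_k'M_{k-1}\|^2=y_{k-1}$. Therefore

$$\mathbb E\|P_kM_{k-1}\|^2=(n-k+1)y_{k-1}-y_{k-1}=(n-k)y_{k-1}.$$

The matrix $P_{k-1}M_{k-1}$ is determined by $t_1,\dots,t_{k-1}$, so $\mathbb E\langle P_{k-1}M_{k-1},\Delta_k\rangle=0$. Thus only the rank-one part of $P_k=P_{k-1}-v_kv_k'$ contributes to the cross term. By Cauchy–Schwarz and Lemma 3.1,

$$\mathbb E\langle P_kM_{k-1},P_k\Delta_k\rangle=-\mathbb E\langle v_k'M_{k-1},v_k'\Delta_k\rangle\le\sigma\sqrt{y_{k-1}}.$$

Finally, $\mathbb E\|P_k\Delta_k\|^2\le\sigma^2$. Together these give

$$y_k\le y_{k-1}+\frac{2\sigma\sqrt{y_{k-1}}+\sigma^2}{n-k}.\tag{5}$$

Let $Y=\max_k\sqrt{y_k}$ and $H=\sum_{r=1}^{n-1}1/r\le1+\ln n$. Summing (5) up to a maximizing index gives $Y^2\le H(2\sigma Y+\sigma^2)$. Hence

$$\alpha(F)\le Y\le(2H+1)\sigma\le(\gamma-1)\sigma .$$

For general $F$, let $\bar F=\mathbb EF$. The functional $\alpha$ is a seminorm, and $\alpha(\bar F)=\|\bar F\|/\sqrt n$. The centered case therefore yields

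$$\big|\alpha(F)-\|\bar F\|/\sqrt n\big|\le(\gamma-1)\sigma.$$

Lemma 3.1 gives $\big|\|F\|_\pi-\|\bar F\|\big|\le\sqrt n\,\sigma$, and (4) follows. □

*Remark 3.1* Inequality (4) also holds for complex matrices, by treating real and imaginary parts as separate columns. A Doob martingale with a harmonic sum also appears in the work of Kyng and Song [19], who study the rows of a single random basis.

## 4 Descent for an arbitrary constraint matrix

The following lemma turns Theorem 3.1 into an estimate for whole runs of the algorithm.

**Lemma 4.1** *Assume (3), and let $D_0$ have law $\pi$. Let $\zeta\in\mathbb C$ be such that $\beta:=|\zeta|^2-1<\gamma^{-2}$, and put $Z_k=I+(\zeta-1)u_ku_k'$. Then*

$$\mathbb E\|Z_N\cdots Z_1\|^2\le n\Lambda^N,\qquad\Lambda:=1+\frac{\beta}{n(1-\beta\gamma^2)}.$$

*Proof* Put $Z=I+(\zeta-1)uu'$, so that $Z^*Z=ZZ^*=I+\beta uu'$. Let $X$ map the bases to $\mathbb C^{n\times n}$, with $\|X\|_\pi=1$. By (4),

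$$\mathbb E\|ZX_J\|^2=1-\mathcal E(X)+\beta\alpha(X)^2\le1+\max_{a\in\mathbb R}\Big\{\beta a^2-\frac{(a-n^{-1/2})^2}{\gamma^2}\Big\}=\Lambda .$$

Taking adjoints gives $\mathbb E\|Y_JZ\|^2\le\Lambda$ whenever $\|Y\|_\pi=1$.

Define a linear operator by $(\mathcal TX)(D)=\mathbb E[ZX_JZ^*\mid D]$. For $X$ and $Y$ of norm one,

$$|\langle Y,\mathcal TX\rangle_\pi|=|\mathbb E\operatorname{tr}(Y_J^*ZX_JZ^*)|=|\mathbb E\langle Y_JZ,ZX_J\rangle|\le\Lambda .$$

Thus $\mathcal T$ has norm at most $\Lambda$.

Let $R_k=Z_k\cdots Z_1$ and $X^{(k)}(D)=\mathbb E[R_kR_k^*\mid D_k=D]$, with $X^{(0)}\equiv I$. The sequence $D_0,J_1,D_1,J_2,\dots$ is a Markov chain, and $Z_k$ depends only on $J_k$. By Proposition 2.1(iii), $X^{(k)}=\mathcal TX^{(k-1)}$. Hence

$$\mathbb E\|R_N\|^2=\langle I,\mathcal T^NI\rangle_\pi\le n\Lambda^N.\qquad\square$$

**Theorem 4.1** *Let $A$ have rank $n$, and let $f$ be given by (2), with minimum value $f^*$. Run Algorithm EX with exact line search from any $x^0$ and $D_0$. For $\varepsilon\in(0,1)$,*

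$$\mathbb Ef(x^k)-f^*\le\varepsilon\,(f(x^0)-f^*)$$

*as soon as*

$$k\ge k_0(\varepsilon/2)+n(1+\gamma^2)\ln(2n/\varepsilon).$$

*This threshold is $O(n\log^2n\,\log(n/\varepsilon))$.*

*Proof* Let $x^*$ be the minimizer and $e^k=x^k-x^*$. Under (3),

$$f(x^k)-f^*=\tfrac12\|e^k\|^2,\qquad e^k=(I-u_ku_k')e^{k-1}.$$

Let $R$ be the product of the last $N=k-k_0(\varepsilon/2)$ of these projectors. Then $\|e^k\|\le\|R\|_{\rm op}\|e^0\|$ and $\|R\|_{\rm op}\le\min\{1,\|R\|\}$.

By Proposition 2.2, the law of $R$ is within $\varepsilon/2$ of its law under a stationary start. Lemma 4.1 with $\zeta=0$ now gives

$$\mathbb E\|R\|_{\rm op}^2\le\frac\varepsilon2+n\Big(1-\frac1{n(1+\gamma^2)}\Big)^N\le\varepsilon.\qquad\square$$

For $A=I$ the expected error is multiplied by exactly $1-1/n$ at each pivot, so order $n\log(1/\varepsilon)$ pivots are necessary. The next result, proved in Sect. 6, shows that a good initial basis cannot replace the exchanges.

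**Proposition 4.1** *There is an absolute constant $C$ such that, for all large $n$, some $A\in\mathbb R^{2n\times n}$ of rank $n$ has the following property. Take any basis and any distribution on its edges. Minimize $f(x)=\frac12\|Ax\|^2$ by exact line search along edges drawn independently from that distribution. Then, for some $x^0\ne0$ and all $k$,*

$$\mathbb Ef(x^k)\ge(1-Cn^{-3/2})^{2k}f(x^0).$$

Nonquadratic functions require a property of the edge sequence itself.

**Theorem 4.2** *Let $A$ have rank $n$ and let $D_0$ be arbitrary. Let $\delta,\eta\in(0,1)$, $k\ge k_0(\eta)$ and $N\ge1$. With probability at least*
$$1-\eta-2n\exp\Big(-\frac{\delta^2N}{8\gamma^2n}\Big),$$
*all $g\in\mathbb R^n$ satisfy*

$$(1-\delta)\frac Nn\|g\|_*^2\le\sum_{i=k+1}^{k+N}(u_i'g)^2\le(1+\delta)\frac Nn\|g\|_*^2.\tag{6}$$

*Proof* By Proposition 2.2, at a cost of $\eta$ in probability we may take $k=0$ and $D_0$ with law $\pi$. Put $G=\sum_{i\le N}u_iu_i'$ and $\mu=N/n$.

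Let $-1<\beta<\gamma^{-2}$ and $\theta=\ln(1+\beta)$. Following the approach of [12], apply Proposition 2.3 to $H_i=\frac\theta2u_iu_i'$. Each factor has the form $I+(\zeta-1)u_iu_i'$ with $|\zeta|^2=1+\beta$. Lemma 4.1 gives

$$\mathbb E\operatorname{tr}e^{\theta G}\le n\exp\Big(\frac{\mu\beta}{1-\beta\gamma^2}\Big).$$

Set $\beta_0=\delta/(4\gamma^2)\le\delta/64$. For $\beta=\beta_0$ we have

$$\frac\beta{1-\beta\gamma^2}\le\beta_0\Big(1+\frac\delta3\Big),\qquad(1+\delta)\theta\ge\beta_0\Big(1+\delta-\frac\delta{64}\Big).$$

For $\beta=-\beta_0$ we have

$$\frac\beta{1-\beta\gamma^2}\le-\beta_0\Big(1-\frac\delta4\Big),\qquad(1-\delta)|\theta|\le\beta_0\Big(1-\delta+\frac\delta{32}\Big).$$

By Markov's inequality, each of the events $\lambda_{\max}(G)>(1+\delta)\mu$ and $\lambda_{\min}(G)<(1-\delta)\mu$ has probability at most $ne^{-\mu\beta_0\delta/2}$. □

*Remark 4.1* For a gradient $g$, the numbers $u_i'g$ are normalized reduced costs. Consider the mapping that sends $y\in\mathbb R^N$ to $\{g: u_i'g=y_i\text{ for all }i\}$. Under (3), its calmness modulus at $(0,0)$ is $\lambda_{\min}(G)^{-1/2}$. For any $N$ unit vectors spanning $\mathbb R^n$ this is at least $\sqrt{n/N}$, since $\operatorname{tr}G=N$. When (6) holds, the edges attain this value within a factor $(1-\delta)^{-1/2}$.

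In the next theorem we fix $N=\lceil32\gamma^2n\ln(8n)\rceil$ and $p=\lceil\log_2N\rceil$.

**Theorem 4.3** *Let $A$ have rank $n$. Let $f$ be differentiable, with finite infimum $f^*$. Suppose that, for some $0<\nu\le L$ and all $x,z$,*

$$\|\nabla f(x)-\nabla f(z)\|_*\le L\|x-z\|_A,\qquad\|\nabla f(x)\|_*^2\ge2\nu\,(f(x)-f^*).\tag{7}$$

*Run Algorithm EX from any $x^0$ and $D_0$ with the steps*

$$x^k=x^{k-1}-\theta\,\big(u_k'\nabla f(x^{k-1})\big)u_k,\qquad\theta=\frac{2n}{3pNL}.$$

*Then $f(x^k)$ is nonincreasing. For $\varepsilon\in(0,\frac12]$, we have $\mathbb Ef(x^k)-f^*\le\varepsilon(f(x^0)-f^*)$ after $O\big((L/\nu)\,n\log^4n\,\log(1/\varepsilon)\big)$ pivots.*

*Proof* Put $\xi_k=u_k'\nabla f(x^{k-1})$. Since $\theta\le1/L$, step $k$ decreases $f$ by at least $\theta\xi_k^2/2$.

Divide the run into blocks of $k_0(1/4)+N$ pivots. Given the history before a block, its last $N$ edges satisfy (6) with $\delta=1/2$ with probability at least $1/2$. Assume that they do. Number these steps $1,\dots,N$, let $x^0$ now denote the point preceding them, and put $K=3N/(2n)$.

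For an integer interval $Q=(i,j]\subset(0,N]$, let $g_Q=\nabla f(x^j)-\nabla f(x^i)$. The upper bound in (6) gives

$$\|g_Q\|^2\le L^2\theta^2\Big\|\sum_{k\in Q}\xi_ku_k\Big\|^2\le KL^2\theta^2\sum_{k\in Q}\xi_k^2.$$

The binary expansion of $k-1$ splits $(0,k-1]$ into dyadic intervals, at most one of each length $2^l$, $0\le l<p$. Define $z^l_k=u_k'g_Q$ if the interval $Q$ of length $2^l$ occurs, and $z_k^l=0$ otherwise. Then

$$u_k'\nabla f(x^0)=\xi_k-\sum_{l<p}z^l_k .$$

Dyadic intervals of equal length are disjoint. Summing over those of length $2^l$ and using (6) again, we obtain

$$\|z^l\|^2\le\sum_Q\sum_{k=1}^N(u_k'g_Q)^2\le K^2L^2\theta^2\|\xi\|^2=\frac{\|\xi\|^2}{p^2}.$$

The lower bound in (6) therefore gives

$$\frac N{2n}\|\nabla f(x^0)\|^2\le\sum_{k=1}^N\big(u_k'\nabla f(x^0)\big)^2\le4\|\xi\|^2.$$

Hence the $N$ steps decrease $f$ by at least

$$\frac\theta2\|\xi\|^2\ge\frac{\|\nabla f(x^0)\|^2}{24pL}\ge\frac{\nu}{12pL}\,(f(x^0)-f^*).$$

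Each block thus multiplies the expected error by at most $1-\nu/(24pL)$. A block has $O(n\log^3n)$ pivots, and $p=O(\log n)$. □

The dyadic decomposition is the Rademacher–Menshov device. A related logarithmic estimate for Gauss–Seidel iterations is due to Oswald [23].

## 5 Applications: calmness moduli and pivot counts

We first apply Theorem 4.3 to linear inequalities and linear programs. We then apply Theorem 4.1 to a class of matrices for which a pivot is inexpensive.

### 5.1 Linear inequalities and linear programs

Let $\mathcal F(b)=\{x:Ax\le b\}$. Use the Euclidean norm for $b$ and the norm $\|\cdot\|_A$ for $x$.

**Theorem 5.1** *Assume that $A$ has rank $n$ and $\mathcal F(b)\ne\emptyset$. Let*
$$\kappa=\sup_{\bar x\in\mathcal F(b)}\operatorname{clm}\mathcal F(b,\bar x).$$
*Apply the method of Theorem 4.3, with $L=1$, to $f(x)=\frac12\|(Ax-b)_+\|^2$. For $\varepsilon\in(0,\frac12]$, it achieves $\mathbb Ef(x^k)\le\varepsilon f(x^0)$ in $O(\kappa^2n\log^4n\,\log(1/\varepsilon))$ pivots.*

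*Proof* The first condition in (7) holds with $L=1$, and $\kappa$ is finite by Hoffman's lemma. Let $x\notin\mathcal F(b)$, let $r=(Ax-b)_+$, and let $\bar x$ be the projection of $x$ onto $\mathcal F(b)$ in the norm $\|\cdot\|_A$.

For $0<s\le1$, the point $\bar x+s(x-\bar x)$ belongs to $\mathcal F(b+sr)$ and also projects to $\bar x$. Letting $s\downarrow0$ gives $\|x-\bar x\|_A\le\kappa\|r\|$; compare [7]. Since $\|r\|\le\|x-\bar x\|_A$, we also have $\kappa\ge1$. Moreover,

$$\|r\|^2\le r'A(x-\bar x)\le\kappa\,\|\nabla f(x)\|_*\|r\|.$$

Hence (7) holds with $\nu=\kappa^{-2}$. □

*Remark 5.1* For any other norm on $\mathbb R^n$, the operator norm of $A$ times the corresponding calmness constant is at least $\kappa$. Products of this kind govern randomized projection methods [21]. Algorithm EX attains the best value over all changes of variables without computing such a change.

We now turn to (1), assuming that its feasible set is bounded and has a Slater point. Put $s(x)=b-Ax$. For $\tau\in\mathbb R$, let $x(\tau)$ minimize $e^\tau c'x-\sum_t\ln s_t(x)$, so that

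$$e^\tau c+\sum_t\frac{a_t}{s_t(x(\tau))}=0.\tag{8}$$

Let $\Pi(\tau)$ be the orthogonal projector onto the range of the matrix with rows $a_t'/s_t(x(\tau))$. Differentiating (8) gives $\frac d{d\tau}\ln s(x(\tau))=-\Pi(\tau)\mathbf 1$. The calmness modulus of $\tau\mapsto\ln s(x(\tau))$ in the supremum norm is therefore

$$\omega(\tau)=\|\Pi(\tau)\mathbf 1\|_\infty\le\sqrt m .$$

It measures the largest relative response of a slack to a change in the size of the objective.

Call $x$ *$\tau$-centered* if $s(x)>0$ and

$$\sum_t\Big(\frac{s_t(x(\tau))}{s_t(x)}-1\Big)^2\le\frac1{100}.$$

By (8), $e^\tau c'(x(\tau)-z)\le m$ for every feasible $z$, and $e^\tau c'(x-x(\tau))\le\sqrt m/9$ for every $\tau$-centered $x$. Such a point is therefore within $2me^{-\tau}$ of the optimal value.

We use a standard quadratic extension of the barrier. Let $\psi(y)=-\ln y$ on $[\frac14,4]$, continued beyond each endpoint by its second-order Taylor polynomial. Then $\frac1{16}\le\psi''\le16$.

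A *trial* of length $h\le1$ from a $\tau$-centered point $x$ sets $r=s(x)$. Starting from $x$, it runs the method of Theorem 4.3, with rows $a_t'/r_t$ and $L=16$, on

$$f(z)=e^{\tau+h}c'z+\sum_t\psi\big(s_t(z)/r_t\big).$$

Its duration is specified in the proof below. The final point $z$ is *accepted* if $\frac13\le s_t(z)/r_t\le3$ for all $t$, and is discarded otherwise. The entering probabilities are proportional to $(a_j'd/r_j)^2$, so Step 3 is a randomized ratio test.

Given a target $\tau_1$, a *phase* starts with $h=\min\{1,\tau_1-\tau\}$ and halves $h$ until a trial is accepted. It then replaces $(x,\tau)$ by $(z,\tau+h)$.

**Theorem 5.2** *Assume that (1) has a bounded feasible set and a Slater point. Let $\tau_0<\tau_1$ and $\eta\in(0,1)$, and let a $\tau_0$-centered point be given. With probability at least $1-\eta$, this procedure reaches a $\tau_1$-centered point within*

$$O\Big(n\log^6m\;\log\frac{m(1+\tau_1-\tau_0)}\eta\;\Big[1+\int_{\tau_0}^{\tau_1}(1+\omega(\tau))\,d\tau\Big]\Big)$$

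*pivots. Accepted points are strictly feasible; points inside a trial need not be feasible.*

*Proof* In the norm defined by the scaled rows, $f$ is $\frac1{16}$-strongly convex, and (7) holds with $L=16$ and $\nu=\frac1{16}$. By (8),

$$\nabla f(x)=\sum_t\Big(1-\frac{e^hr_t}{s_t(x(\tau))}\Big)\frac{a_t}{r_t}.$$

Each coefficient has absolute value at most $3$. Thus $\|\nabla f(x)\|_*\le3\sqrt m$ and $f(x)-f^*\le72m$.

Let $z^*$ minimize $f$. Call the trial *accurate* if its final point is within $1/30$ of $z^*$ in the scaled norm. By Theorem 4.3, strong convexity and Markov's inequality, $O(n\log^4n\,\log(m/\eta'))$ pivots make it accurate with conditional probability at least $1-\eta'$.

Suppose that an accurate trial is accepted. Then all the ratios $s_t(z^*)/r_t$ lie in $(\frac14,4)$. Hence $z^*$ satisfies (8) at $\tau+h$ and equals $x(\tau+h)$. Since $s_t(z)\ge r_t/3$, the point $z$ is $(\tau+h)$-centered.

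Conversely, suppose that $\int_\tau^{\tau+h}\omega\le\frac12$. Then

$$s_t(x(\tau+h))/r_t\in[0.9e^{-1/2},\,1.1e^{1/2}]\subset[\tfrac12,2].$$

Again $z^*=x(\tau+h)$, and an accurate trial is accepted. This applies in particular when $h\le1/(2\sqrt m)$.

We count trials as long as all are accurate. Each phase has $O(\log m)$ trials. At most $1+\tau_1-\tau_0$ phases accept their first trial.

Every other phase accepts a length $h\in(1/(4\sqrt m),\frac12]$ after rejecting $2h$. Its interval $[\tau,\tau+2h]$ lies in $[\tau_0,\tau_1]$ and has $\omega$-integral greater than $\frac12$. A fixed point $\bar\tau$ belongs to only $O(\log m)$ of these intervals. Indeed, each such phase starts with $0\le\bar\tau-\tau\le1$ and decreases this difference by at least $\max\{(\bar\tau-\tau)/2,\,1/(4\sqrt m)\}$. There are therefore $O(\log m\int_{\tau_0}^{\tau_1}\omega)$ phases of this kind.

The total number of trials is $O\big(\log^2m\,[1+\int_{\tau_0}^{\tau_1}(1+\omega)]\big)$. Since $\omega\le\sqrt m$, it is at most $M=C\,m(1+\tau_1-\tau_0)$ for an absolute constant $C$. Taking $\eta'=\eta/M$ and applying a union bound completes the proof. □

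*Remark 5.2* Put $q=\Pi(\tau)\mathbf 1$. Then $\omega(\tau)\le1+\|(q_t(1-q_t))_{t\in T}\|^{1/2}$. Monteiro and Tsuchiya [22] bound the integral of the last term over the whole central path by a constant $I(A)$ that depends only on $A$. The integral in Theorem 5.2 is thus at most

$$\min\big\{2(\tau_1-\tau_0)+I(A),\ (1+\sqrt m)(\tau_1-\tau_0)\big\}.$$

Recentering after a long step by randomized coordinate updates is also used in [27].

### 5.2 Minimum-norm flows in generalized networks

Let $B\in\mathbb R^{(m-n)\times m}$ have full row rank and at most two nonzero entries in each column. Consider

$$\text{minimize }\|\varphi\|^2\quad\text{subject to }B\varphi=\chi,\tag{9}$$

with solution $\varphi^*$. Positive weights in the objective can be absorbed by scaling the columns. Thus (9) covers electrical flows and the Newton systems of generalized flow problems.

**Theorem 5.3** *For every such $B$, every $\chi$ and every $\varepsilon\in(0,1)$, one can compute a feasible $\varphi$ that satisfies $\|\varphi-\varphi^*\|^2\le\varepsilon\|\varphi^*\|^2$ with probability at least $2/3$, using*

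$$O\big(m\log^3m\,\log(m/\varepsilon)\big)$$

*operations in exact real arithmetic. The constant does not depend on $B$ or $\chi$.*

*Proof* Write the feasible vectors as $\varphi=Ax-b$, where the columns of $A$ form a basis of $\ker B$. The matrix $A$ is never computed. A set $D$ is a basis of $A$ exactly when the columns of $B$ outside $D$ form a nonsingular matrix. The tableau column $z=Ad^k$ is the unique solution of

$$Bz=0,\qquad z_\ell=1,\qquad z_t=0\quad(t\in J_k).$$

A pivot replaces $\varphi$ by $\varphi-(z'\varphi/z'z)z$ and draws $j$ with probability $z_j^2/z'z$.

*Cost of a pivot.* Regard the rows of $B$ as vertices, and its columns with two or one nonzero entries as arcs or loops. By nonsingularity, each component formed by the columns outside $D$ has as many columns as vertices. It is therefore a tree with one extra column. Store these trees as top trees [2], recording the extra column of each.

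For a tree path $Q$, the equations at its inner vertices determine a vector $z^Q$ supported on $Q$, up to scale. With each path cluster, store the two end entries of a representative $z^Q$, the numbers $\|z^Q\|^2$ and $\varphi'z^Q$, and a pending multiple of $z^Q$ to be added to $\varphi$. When two paths are joined, the equation at their common vertex fixes their relative scale. These data can therefore be merged, and pending updates passed down, in constant time.

Consequently each of the following takes $O(\log m)$ amortized operations: linking or cutting, finding the meeting point of three vertices, reading the data of a path, adding a multiple of $z^Q$ to $\varphi$, and sampling an arc with weight $(z^Q_t)^2$.

Given $\ell$, mark its endpoints and those of the extra columns of the trees that it meets. At most six vertices are marked. The vector $z$ vanishes on all other components. Removing unmarked leaves shows that it also vanishes on tree arcs outside the subtrees spanned by the marked vertices. Those subtrees split into $O(1)$ paths with no marked or branching inner vertex. On each such path, $z$ is a multiple of $z^Q$.

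These multiples and the values on the extra columns solve a linear system of constant size. The line search and the choice of $j$ thus take $O(1)$ path operations. To update the forest, cut $j$ if it is a tree arc. Then process the at most three affected nontree columns outside the new $D$, linking each one that joins two different trees. A pivot therefore costs $O(\log m)$ amortized operations.

*Initialization.* In each component of the graph of $B$, take a spanning tree and compute a nonzero left null vector of its columns. Add a column not orthogonal to this vector; one exists by full row rank. This yields a basis in $O(m)$ operations.

Perform $k_0(1/12)$ exchanges, and then compute in $O(m)$ operations the feasible vector $\varphi^D$ that vanishes on the current $D$. We use the volume-sampling estimate (see [10])

$$\mathbb E_\pi\|\varphi^D\|^2\le(n+1)\|\varphi^*\|^2.$$

To verify it, note that $(\det A_D)^2(\varphi_t^D)^2=(\det[A\ b]_{D\cup\{t\}})^2$ for $t\notin D$. By Cauchy–Binet, the sum over $D$ and $t$ is at most $(n+1)\det(A'A)\|\varphi^*\|^2$. Hence $\|\varphi^D\|^2\le12(n+1)\|\varphi^*\|^2$ with probability at least $5/6$.

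*Descent.* Every feasible $\varphi$ satisfies $\|\varphi\|^2-\|\varphi^*\|^2=\|\varphi-\varphi^*\|^2$. Apply Theorem 4.1 from $\varphi^D$ with accuracy $\varepsilon/(72(n+1))$. By Markov's inequality, this adds at most $1/6$ to the failure probability. □

*Example 5.1* For an electrical network, a pivot adds a uniformly chosen nontree arc to the spanning tree and sends the energy-minimizing flow around the resulting cycle. It then removes an arc of that cycle with probability proportional to its resistance. The flow update is that of [14], and the tree update is the sampling chain of [4]. Together they run in nearly linear time without a low-stretch tree. For ordinary networks, comparable or better running times are known [14, 18]; Theorem 5.3 also allows arbitrary gains.

## 6 Appendix: The lower bound for a fixed basis

We prove Proposition 4.1. Let $D$ be a basis with edges $d_\ell$, drawn with probabilities $p_\ell$. In the coordinates (3), put

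$$G=\sum_{\ell\in D}p_\ell\,\frac{d_\ell d_\ell'}{\|d_\ell\|^2},\qquad\lambda=\lambda_{\min}(G).$$

Independence gives $\mathbb Ex^k=(I-G)^kx^0$. If $x^0$ is an eigenvector for $\lambda$, Jensen's inequality yields $\mathbb Ef(x^k)\ge(1-\lambda)^{2k}f(x^0)$.

For $\ell\in D$ we have $\lambda\|a_\ell\|^2\le a_\ell'Ga_\ell=p_\ell/\|d_\ell\|^2$. Summing over $\ell$ and returning to arbitrary coordinates gives

$$\lambda\sum_{\ell\in D}\|a_\ell\|_*^2\,\|d_\ell\|_A^2\le1.\tag{10}$$

Now let $A\in\mathbb R^{2n\times n}$ have independent standard normal entries. With probability tending to one, its singular values lie in $[0.4\sqrt n,\,2.5\sqrt n]$ and all its rows have norm at least $\sqrt n/2$. On this event, the sum in (10) is at least $c_1n\|A_D^{-1}\|^2$ for every $D$, where $c_1>0$ is absolute.

By Szarek's estimate [25, Theorem 1.2], there are absolute constants $c_2,C_2,C_3>0$ with the following property. For $r\le n/2$, an $n\times n$ standard normal matrix has at least $r$ singular values not exceeding $C_2r/\sqrt n$, except with probability $C_3e^{-c_2r^2}$.

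Take $r=\lceil\sqrt{2n/c_2}\,\rceil$. There are at most $4^n$ bases, and $4^ne^{-2n}\to0$. With probability tending to one, every basis therefore satisfies

$$\|A_D^{-1}\|^2\ge\frac n{C_2^2r}\ge c_3\sqrt n$$

for an absolute constant $c_3>0$. For such a matrix, (10) gives $\lambda\le(c_1c_3)^{-1}n^{-3/2}$ for every basis and every choice of probabilities. □
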